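# Confidence Intervals with Nearest Neighbor Imputation When the Covariate Scale Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** An increasing transformation of a covariate preserves its information, but it can change the donors used by nearest neighbor imputation (NNI). We ask how far an NNI estimate can be moved when the transformation is chosen after seeing the data. We assume covariate-dependent nonresponse, comparable survey weights, positive continuous covariate densities on a cube, and bounded conditional fourth moments. For one covariate, with the conditional outcome distribution continuous in it, transformations whose log-slope has total variation at most $B$ move the NNI mean by a maximum of $\{\tau\sqrt B+o_p(1)\}/\sqrt n$, where $\tau$ is explicit and estimable. This gives the worst-case coverage of a normal interval that is valid on the original scale, and an asymptotically exact simultaneous correction. Parallel results hold for quantiles under local smoothness conditions. With two or more covariates and a conditional variance bounded away from zero, no intervals of length $O_p(n^{-1/2})$ around the NNI means are simultaneously valid, even over concave transformations of one coordinate with an arbitrarily small bound on the second derivative. For two covariates and a Lipschitz regression function, the largest error has exact order $n^{-1/2}(\log n)^{3/4}$.

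*Key words and phrases:* Bahadur representation, generic chaining, hot deck, post-selection inference, quantiles, random knapsack.

## 1. Introduction

Suppose that a covariate $x$ is recorded for all $n$ units of a survey sample, while a study variable $y$ is recorded only for the respondents. Nearest neighbor imputation (NNI) gives each nonrespondent the $y$-value of the respondent closest in $x$, called its donor. Closeness depends on a scale. If $x$ is the size of a farm, one might use $x$, $\sqrt x$, $\log x$, or a fitted increasing curve.

Chen and Shao (2000, 2001) studied consistency and variance estimation for NNI. Shao and Wang (2008) obtained confidence intervals for means and quantiles, and Yang and Kim (2019) treated general parameters. Abadie and Imbens (2006) developed the corresponding theory for matching. In all of this work the scale is fixed. Shao and Wang observe that $E(y|x)=E(y|\psi(x))$ for strictly increasing $\psi$, and they regard replacing $x$ by $\psi(x)$ as involving no loss of generality. The model is indeed unchanged, but the NNI mean $\hat\mu_\psi$ is not. How much can it change if $\psi$ is selected after the responses have been seen?

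Existing limit theory for data-dependent scales concerns particular ways of estimating them. Abadie and Imbens (2016) and Yang and Kim (2020) consider parametric scores. Cattaneo, Han and Lin (2025) and Shi et al. (2024) consider ranks and other accurately estimated transformations, with regression adjustment and a growing number of matches. Closest to our question are the hacking intervals of Coker, Rudin and King (2021) and the matching bounds of Morucci and Rudin (2020). These record the range of an estimate over an analyst's options, and are computed by optimization on a given dataset. We know of no asymptotic evaluation of this range over increasing transformations. Such an evaluation is what simultaneous inference in the sense of Berk et al. (2013) requires.

Section 2 gives the assumptions. In Section 3 we take a scalar covariate and allow every $\psi$ for which $\log\psi'$ has total variation at most $B$. Under Assumptions A–B we prove that

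$$\sqrt n\,\max_\psi(\hat\mu_\psi-\hat\mu)\to_p\tau\sqrt B,\qquad \tau^2=\kappa\,E\{(1-a)\mathrm{Var}(y|x)\},\tag{1}$$

where $\hat\mu$ uses the original scale, $a$ is the response indicator, and $\kappa$ is the design effect due to weighting. The choice of scale therefore matters at exactly the order of the standard error. Section 4 extends (1) to quantiles and Woodruff intervals.

Section 5 shows that a second covariate changes the order. The range of $\hat\mu_\psi$ is then at least of order $n^{-1/2}(\log n)^{3/4}$, provided that the conditional variance is bounded away from zero. This happens within a class of scales that, for one covariate, can alter only $O_p(1)$ donors. We prove a matching upper bound for the residual part of the estimator in every dimension $d\ge2$, and for the whole estimator when $d=2$ and $E(y|x)$ is Lipschitz. The exponent $3/4$ is that of the grid matching theorem of Leighton and Shor (1989).

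## 2. Notation and Assumptions

We work within one imputation class. Sampling is independent of the superpopulation, so we condition on the sample and label its units $1,\dots,n$. The survey weights are normalized so that $\sum_iw_i=n$. Throughout, for constants $b$ and $\kappa$,

$$b^{-1}\le w_i\le b,\qquad n^{-1}\sum_iw_i^2\to\kappa .$$

Under simple random sampling, $w_i=\kappa=1$. Let $\mathcal R$ and $\bar{\mathcal R}$ be the sets of respondents ($a_i=1$) and nonrespondents. Write $\mu=E(y)$ and $\mu(x)=E(y|x)$.

**Assumption A.** The $(x_i,y_i,a_i)$ are i.i.d. with $x_i\in[0,1]^d$, $P(a=1|x,y)=P(a=1|x)$, and $p=P(a=1)\in(0,1)$. Given $a$, $x$ has a density $f_a$ that is continuous and positive on $[0,1]^d$. The function $E(y^4|x)$ is bounded.

**Assumption B.** $d=1$, and the conditional distribution of $y$ given $x$ is weakly continuous in $x$.

A *scale* is a map $\psi(x)=(\psi_1(x^{(1)}),\dots,\psi_d(x^{(d)}))$, where $\psi_k(t)=\int_0^te^{g_k}$ and the log-slopes $g_k$ are bounded. For fixed $B>0$ we use three nested classes.

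- $\Psi_B$: every $g_k$ has total variation at most $B$, and $|g_k|\le B$.
- $\Psi_B^c$: the members of $\Psi_B$ with every $\psi_k$ concave.
- $\Psi_B^s$: $g_k=0$ for $k\ge2$, and $g_1$ is Lipschitz with $g_1(0)=0$ and $-B\le g_1'\le0$.

For smooth $\psi_k$, the total variation is $\int|\psi_k''/\psi_k'|$. When $d=1$, multiplying $\psi$ by a constant changes no donor, so the bound on $|g|$ is immaterial. In that case $\Psi_B^c$ amounts to all increasing concave functions whose slope varies by a factor of at most $e^B$.

Let $D_\psi(x)$ be the respondent $i$ minimizing the Euclidean distance $|\psi(x_i)-\psi(x)|$, with ties resolved by the smallest label. The NNI mean on the scale $\psi$ is

$$\hat\mu_\psi=\frac1n\Big(\sum_{i\in\mathcal R}w_iy_i+\sum_{j\in\bar{\mathcal R}}w_jy_{D_\psi(x_j)}\Big).$$

We omit the subscript for the identity scale. Maxima over scales are attained, because there are finitely many donor assignments. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

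## 3. Confidence Intervals for Means

In this section $d=1$. Order the respondents by $x$, and call the open interval between two consecutive ones a *gap*. A nonrespondent lying in no gap has the same donor on every scale. A nonrespondent $j$ in the gap $(u,v)$ has two possible donors. We say that $\psi$ *switches* $j$ if $D_\psi(x_j)\ne D(x_j)$, and we define the *cost* $c_j$ by

$$\ell_j=\log\frac{x_j-u}{v-x_j},\qquad c_j=|\ell_j|.$$

**Lemma 1.** *Under Assumption A with $d=1$, the following hold almost surely.*

*(i) If $\psi$ switches a unit $j$ in gap $i$, then $c_j\le V_i$, where $V_i$ is the variation of $g$ on that gap.*

*(ii) Select at most one nonrespondent from each gap, with total cost less than $B$. Some $\psi\in\Psi_B$ switches exactly the selected units and the units lying between them and the midpoints of their gaps. If all selected units are in left halves of gaps, $\psi$ can be taken concave.*

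**Proof.** Passing to the scale $\psi$ adds to $\ell_j$ the log-ratio of the averages of $e^g$ over $(u,x_j)$ and $(x_j,v)$. This is at most $V_i$ in absolute value, which proves (i).

For (ii), let $g$ be a step function with $g(0)=0$ and a jump of $(1+\eta)\ell_j$ at each selected $x_j$. When $\eta=0$, the point of the gap that is $\psi$-equidistant from its ends is $x_j$. A sufficiently small $\eta>0$ moves this point past $x_j$ and past no further unit. The jumps are negative for units in left halves. ∎

Maximizing $\hat\mu_\psi$ is thus essentially a knapsack problem. About $\sqrt n$ nonrespondents have costs of order $n^{-1/2}$, and a fixed budget pays for switching them. This suggests a shift of order $n^{-1/2}$. To find the constant we use Lagrangian duality, a standard device for random knapsacks (see Lueker (1982)).

**Theorem 1.** *Suppose that Assumptions A–B hold, and let $\tau$ be as in (1).*

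*(i) The maximum and minimum of $\sqrt n(\hat\mu_\psi-\hat\mu)$ over $\Psi_B$ converge in probability to $\pm\tau\sqrt B$. Over $\Psi_B^c$ they converge to $\pm\tau\sqrt{B/2}$.*

*(ii) Let $\Psi$ be a class of scales whose log-slopes are absolutely continuous, with uniformly integrable derivatives. Then $\sqrt n\max_{\Psi}|\hat\mu_\psi-\hat\mu|\to_p0$. Moreover, only $O_p(1)$ units can be switched by members of $\Psi_B^s$.*

**Proof.** *Step 1: preliminary limits.* Let gap $i$ have length $h_i$ and $f_0$-probability $P_i$. Let $\delta_i$ be the $y$-value at its right end minus the $y$-value at its left end. Standard spacing bounds and the moment assumption give

$$\max_ih_i=O_p(n^{-1}\log n),\qquad \sum_ih_i^2=O_p(n^{-1}),\qquad \max_i|\delta_i|=O_p(n^{1/4}).\tag{2}$$

The first bound also holds for the two end intervals. For the positive and the negative parts of $\delta_i$,

$$\sum_iP_i(\delta_i^\pm)^2\to_pE\{\mathrm{Var}(y|x)\mid a=0\}.\tag{3}$$

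To see this, condition on the covariates and response indicators. The terms are then 1-dependent, and the variance of the sum is at most $C\sum P_i^2=o_p(1)$. For independent outcomes $Y_u,Y_v$ drawn at covariates $u,v$, the function $E[\{(Y_v-Y_u)^\pm\}^2]$ is continuous in $(u,v)$, by Assumption B and uniform integrability. On the diagonal it equals $\mathrm{Var}(y|x=u)$. The conditional mean of the sum is therefore a Riemann sum for the limit in (3).

*Step 2: profitable switches.* Let $\Delta_j$ be the change in the weighted imputed value when $j$ is switched. It equals $w_j\delta_i$ in the left half of gap $i$ and $-w_j\delta_i$ in the right half. Fix $\lambda>0$ and put

$$J=\{j:\Delta_j>\lambda\sqrt n\,c_j\}.$$

Let $\mathcal F$ be generated by all response indicators and the respondents' data. Given $\mathcal F$, the nonrespondents' covariates are i.i.d. with density $f_0$.

A point of cost $t$ is at distance $(h_i/2)\tanh(t/2)$ from the midpoint of its gap. By (2), membership in $J$ involves only costs that are uniformly $o_p(1)$. On this range, the conditional subdensity of the cost in either half of gap $i$ is $\{1+o_p(1)\}P_i/4$, uniformly in $i$ and $t$. We integrate over $0<t<w_j|\delta_i|/(\lambda\sqrt n)$ and use

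$$n^{-1}\sum_{j\in\bar{\mathcal R}}w_j^2\sum_iP_i\delta_i^2\to_p2\tau^2,$$

which follows from (3). This gives

$$n^{-1/2}\sum_{j\in J}\Delta_j\to_p\frac{\tau^2}{2\lambda},\qquad \sum_{j\in J}c_j\to_p\frac{\tau^2}{4\lambda^2},\tag{4}$$

at first for the conditional means. In each sum the terms are conditionally independent, nonnegative, and bounded by an $\mathcal F$-measurable $o_p(1)$. The conditional variances therefore vanish, and (4) holds as stated.

*Step 3: lower bound.* Take $\lambda>\tau/(2\sqrt B)$. In each gap meeting $J$, select the costliest member of $J$. By (4), the total cost is below $B$ with probability tending to one. The scale in Lemma 1(ii) switches all of $J$, and every unit it switches has $\Delta_j>0$. Hence

$$\sqrt n\max_{\Psi_B}(\hat\mu_\psi-\hat\mu)\ge\tau^2/(2\lambda)+o_p(1).$$

Letting $\lambda$ decrease to $\tau/(2\sqrt B)$ gives the lower bound $\tau\sqrt B$.

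*Step 4: upper bound.* Put $A_i=b|\delta_i|$ and

$$\Gamma_i=\sum_{k\ge2}kA_i\,I\{\text{gap $i$ has at least $k$ nonrespondents with }c_j\le kA_i/(\lambda\sqrt n)\}.$$

For all numbers $V_i\ge0$ with $\sum V_i\le B$,

$$\sum_i\ \sum_{j\in\text{gap }i,\ c_j\le V_i}\Delta_j^+\ \le\ \lambda\sqrt nB+\sum_{j\in J}(\Delta_j-\lambda\sqrt n\,c_j)+\sum_i\Gamma_i .\tag{5}$$

Indeed, subtract $\lambda\sqrt nV_i$ from the $i$th inner sum. If that sum is empty, the result is nonpositive. If it has one term, the result is at most $(\Delta_j-\lambda\sqrt nc_j)^+$. If it has $k\ge2$ terms, the result is at most $kA_i$, and it is positive only if $V_i<kA_i/(\lambda\sqrt n)$.

The $k$th event in $\Gamma_i$ has conditional probability at most

$$(Ck\sqrt nh_iA_i/\lambda)^k/k!\le t_i^k,\qquad t_i=eC\sqrt nh_iA_i/\lambda .$$

By (2), $\max t_i=o_p(1)$. Thus, with probability tending to one,

$$E\Big(\sum_i\Gamma_i\Big|\mathcal F\Big)\le C\sum_iA_it_i^2=o_p(\sqrt n)\sum_ih_i\delta_i^2=o_p(\sqrt n).$$

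By (4), the right side of (5) is $\sqrt n\{\lambda B+\tau^2/(4\lambda)+o_p(1)\}$. Lemma 1(i) and minimization over $\lambda$ give the upper bound $\tau\sqrt B$.

*Step 5: the remaining claims.* A concave scale cannot decrease $\ell_j$, so it switches only units in left halves. Restricting Steps 2–4 to those units replaces $\delta_i^2$ by $(\delta_i^+)^2$ in Step 2, and hence $\tau^2$ by $\tau^2/2$. Replacing $y$ by $-y$ gives the minima.

For (ii), let $\eta(H)=\sup_\Psi\int|g'|I\{|g'|>H\}$. Then $V_i\le Hh_i+V_i^*$ with $\sum V_i^*\le\eta(H)$. A switched unit therefore has $c_j\le2Hh_i$ or $c_j\le2V_i^*$. The number of units of the first kind has conditional mean at most $CHn\sum h_i^2=O_p(1)$, so they contribute $O_p(n^{1/4})$ to $n|\hat\mu_\psi-\hat\mu|$. By Step 4, those of the second kind contribute at most $\sqrt n\{\tau\sqrt{2\eta(H)}+o_p(1)\}$. Now let $H\to\infty$. For $\Psi_B^s$ and $H=B$, only the first kind occurs. ∎

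For inference, suppose that a variance estimator $v_n$ is valid on the original scale:

$$(\hat\mu-\mu)/\sqrt{v_n}\to_dN(0,1),\qquad nv_n\to_p\sigma^2>0.\tag{6}$$

Under simple random sampling, for example, Theorems 1–2 of Shao and Wang (2008) give (6) if, in addition, $\mu(x)$ is Lipschitz and $E(y^8)<\infty$. Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and define

$$\hat\tau^2=\frac1{2n}\sum_j\Delta_j^2,\tag{7}$$

where the sum is over the nonrespondents lying in gaps.

**Theorem 2.** *Under Assumptions A–B and (6), $\hat\tau\to_p\tau$, and*

*(i) $P(|\hat\mu_\psi-\mu|\le z_\alpha\sqrt{v_n}\text{ for all }\psi\in\Psi_B)\to\{2\Phi(z_\alpha-\tau\sqrt B/\sigma)-1\}^+$;*

*(ii) $P(|\hat\mu_\psi-\mu|\le z_\alpha\sqrt{v_n}+\hat\tau\sqrt{B/n}\text{ for all }\psi\in\Psi_B)\to1-\alpha$.*

*For $\Psi_B^c$, both statements hold with $B/2$ in place of $B$ under the square roots.*

**Proof.** By (3), $E(\hat\tau^2|\mathcal F)\to_p\tau^2$. The terms of (7) are uniformly $O_p(n^{-1/2})$, so the conditional variance vanishes as in Step 2. By Theorem 1,

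$$\max_{\Psi_B}|\hat\mu_\psi-\mu|=|\hat\mu-\mu|+\tau\sqrt{B/n}+o_p(n^{-1/2}),$$

and both limits follow from (6). The concave case is the same. ∎

The widened interval in (ii) is thus valid however $\psi\in\Psi_B$ is chosen. The coverage in (i) is attained by an analyst who picks the scale giving the strongest evidence against a true null hypothesis. The conclusions are unchanged if $v_n$ is replaced by scale-specific estimators that are uniformly consistent.

As an illustration, take equal weights, mutually independent $x,y,a$, $\mathrm{Var}(y)=1$, and $p=0.6$. Then $\tau^2=0.4$ and $\sigma^2=3/(2p)-p/2=2.2$ (cf. Abadie and Imbens (2006)). Let $B=\log100$, the variation used by the logarithm of a size variable with a hundredfold range. The limiting worst-case coverage of a nominal 95% interval is about 81% over $\Psi_B^c$ and 70% over $\Psi_B$.

## 4. Confidence Intervals for Quantiles

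Let $F$ be the distribution function of $y$, let $F(t|x)=P(y\le t|x)$, and let $\theta=F^{-1}(q)$ for a fixed $q\in(0,1)$. Write $\hat F_\psi(t)$ for the NNI mean of $I(y\le t)$, and $\hat\theta=\hat F^{-1}(q)$. The interval of Woodruff (1952) on the scale $\psi$ is $CI_\psi(z_\alpha s_n)$, where

$$CI_\psi(t)=[\hat F_\psi^{-1}(q-t),\ \hat F_\psi^{-1}(q+t)]$$

and $s_n$ estimates the standard error of $\hat F(\theta)$. The counterpart of (6) is

$$Z_n=\sqrt n\{\hat F(\theta)-q\}\to_dN(0,\sigma_q^2),\qquad ns_n^2\to_p\sigma_q^2>0;\tag{8}$$

see Shao and Wang (2008, Section 4). Put

$$\tau_q^2=\kappa E[(1-a)F(\theta|x)\{1-F(\theta|x)\}],$$

and let $\hat\tau_q^2$ be (7) computed from the indicators $I(y_i\le\hat\theta)$. The next result includes a Bahadur-type representation for the largest and smallest quantile estimates.

**Theorem 3.** *Suppose that Assumption A holds with $d=1$, that (8) holds, and that $F'(\theta)=f(\theta)>0$. Suppose also that $F(t|x)$ is Lipschitz in $x$, uniformly for $t$ near $\theta$.*

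*(i) If $\sqrt n(q_n-q)\to_p\zeta$ for a constant $\zeta$, then*

$$\sqrt n\Big\{\max_{\Psi_B}\hat F_\psi^{-1}(q_n)-\theta\Big\}=\frac{\zeta-Z_n+\tau_q\sqrt B}{f(\theta)}+o_p(1).$$

*The same holds for the minimum, with $-\tau_q\sqrt B$ in place of $\tau_q\sqrt B$.*

*(ii) $P\{\theta\in CI_\psi(z_\alpha s_n)\text{ for all }\psi\in\Psi_B\}\to\{2\Phi(z_\alpha-\tau_q\sqrt B/\sigma_q)-1\}^+$.*

*(iii) $P\{\theta\in CI_\psi(z_\alpha s_n+\hat\tau_q\sqrt{B/n})\text{ for all }\psi\in\Psi_B\}\to1-\alpha$.*

**Proof.** Fix $t$. Let $\theta_n=\theta+t/\sqrt n$, $\xi=I(y\le\theta_n)-I(y\le\theta)$, and $m(x)=E(\xi|x)$. Then $E|\xi|=O(n^{-1/2})$.

The difference $\hat F(\theta_n)-\hat F(\theta)$ is the NNI mean of $\xi$, which has three parts. The first is

$$n^{-1}\sum_i w_im(x_i)=E\xi+O_p(n^{-3/4}).$$

The second averages the differences $m(x_{D(x_j)})-m(x_j)$, and is $O_p(n^{-1}\log n)$ by (2). The third is the NNI mean of $\xi-m(x)$. Since $P(a=1|x)$ is bounded below, the longest run of nonrespondents in the $x$-ordering is $O_p(\log n)$. The third part therefore has conditional mean zero and conditional variance $O_p(n^{-3/2}\log^2n)$. Hence

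$$\sqrt n\{\hat F(\theta_n)-q\}=Z_n+tf(\theta)+o_p(1).\tag{9}$$

The proof of Theorem 1 used the outcomes only through (2) and (3), and these hold for $I(y\le\theta)$. Moving $\theta$ to $\theta_n$ changes $O_p(\sqrt n)$ of the $\delta_i$, so they also hold for $I(y\le\theta_n)$, with the same limits. Thus the maximum and minimum of $\sqrt n\{\hat F_\psi(\theta_n)-q\}$ over $\Psi_B$ are

$$Z_n+tf(\theta)\pm\tau_q\sqrt B+o_p(1).$$

Now $\max_\psi\hat F_\psi^{-1}(q_n)\le\theta_n$ if and only if $\min_\psi\hat F_\psi(\theta_n)\ge q_n$, and likewise with maximum and minimum interchanged. Since $Z_n$ is tight, applying this on a fine finite grid of values of $t$ proves (i), as in Ghosh (1971). Part (ii) follows by taking $\zeta=\pm z_\alpha\sigma_q$.

By (9), $\hat\theta-\theta=O_p(n^{-1/2})$. Using $\hat\theta$ instead of $\theta$ therefore changes $O_p(\sqrt n)$ indicators and $O_p(\sqrt n\log n)$ terms of (7). So $\hat\tau_q\to_p\tau_q$, and (iii) follows from (i). ∎

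## 5. Two or More Covariates

For $d\ge2$, even a locally linear rescaling of one coordinate changes donors. Gains can then be accumulated over many resolutions. Let $e_i=y_i-\mu(x_i)$, and define

$$T(\psi)=\sum_{j\in\bar{\mathcal R}}w_je_{D_\psi(x_j)},\qquad \gamma_n=n^{-1/2}(\log n)^{3/4}.$$

We have the decomposition

$$n(\hat\mu_\psi-\mu)=\sum_iw_i\{\mu(x_i)-\mu+a_ie_i\}+\sum_{j\in\bar{\mathcal R}}w_j\{\mu(x_{D_\psi(x_j)})-\mu(x_j)\}+T(\psi).\tag{10}$$

The first sum is free of $\psi$ and the second is the matching bias. Thus $T(\psi)$ is the dependence on the scale that would survive a perfect bias correction.

**Theorem 4.** *Suppose that Assumption A holds with $d\ge2$ and that $\inf_x\mathrm{Var}(y|x)>0$. Fix any $B>0$.*

*(i) $\max_{\Psi_B}|T(\psi)|/n=O_p(\gamma_n)$. If $d=2$ and $\mu(x)$ is Lipschitz, then also $\max_{\Psi_B}|\hat\mu_\psi-\mu|=O_p(\gamma_n)$.*

*(ii) There is $c>0$ such that*

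$$P\Big(\max_{\Psi_B^s}\hat\mu_\psi-\min_{\Psi_B^s}\hat\mu_\psi\ge c\gamma_n\Big)\to1 .$$

*The same holds with $T(\psi)/n$ in place of $\hat\mu_\psi$.*

*(iii) If the $g_k$ are further confined to a bounded subset of the Hölder space $C^{1,\beta}[0,1]$, with $0<\beta\le1$, then (i) holds with $n^{-1/2}$ in place of $\gamma_n$.*

By (ii), intervals centered at $\hat\mu_\psi$ with lengths uniformly $O_p(n^{-1/2})$ have simultaneous coverage over $\Psi_B^s$ tending to zero. By (ii) and (iii), two derivatives of $\psi$ is the critical smoothness for the residual part.

For the proofs, we index scales by $g=(g_1,\dots,g_d)$ and identify a respondent with its covariate $u$. Put $K=e^B$ and $d_g(x,u)=|\psi(x)-\psi(u)|$. If all $|g_k|\le B$, then

$$K^{-1}|x-u|\le d_g(x,u)\le K|x-u|.\tag{11}$$

Let $P_0$ be the distribution with density $f_0$, and let $q_u(g)=P_0\{x:D_g(x)=u\}$. A *bracket* $[g^-,g^+]$ is the set of measurable $g$ with $g_k^-\le g_k\le g_k^+$ for all $k$, where $|g_k^\pm|\le B$. The next lemma controls all changes of donor by an $L^1$ distance between log-slopes.

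**Lemma 2.** *Suppose that Assumption A holds with $d\ge2$. Condition on response indicators with at least $pn/2$ respondents. For each respondent $u$ there are a number $\bar q_u$ and an absolutely continuous measure $\Lambda_u$ on $[0,1]$, determined by the respondents' covariates, with the following properties.*

*(i) $q_u(g)\le\bar q_u$ whenever all $|g_k|\le B$. Also, $E\bar q_u^2\le C/n^2$ and $E\Lambda_u[0,1]\le C/n$.*

*(ii) For every bracket, the points $x$ with $D_g(x)=u\ne D_{\tilde g}(x)$ for some $g,\tilde g$ in the bracket lie in a set $U_u$ satisfying*

$$(1+n\bar q_u)P_0(U_u)\le\sum_k\int(g_k^+-g_k^-)\,d\Lambda_u .$$

**Proof.** Let $R_u$ be the supremum of $|x-u|$ over those $x\in[0,1]^d$ that have no other respondent at distance less than $|x-u|/K^2$. By (11), $D_g(x)=u$ implies $|x-u|\le R_u$. Set $S_u=2K^2R_u$ and $\bar q_u=CS_u^d$.

If such an $x$ has $2^lt<|x-u|\le2^{l+1}t$, then one of at most $C$ grid cells of side comparable to $2^lt$ near $u$ contains no other respondent. Summing over $l\ge0$ gives, for any second respondent $v$,

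$$P(S_u>t\mid u,v)\le C\exp(-cnt^d).\tag{12}$$

In particular, $E\bar q_u^2\le C/n^2$.

Suppose that $D_g(x)=u$ and $D_{\tilde g}(x)=v\ne u$. By (11), $x$ and $v$ lie within $S_u$ of $u$. For pairs of points in this ball, every metric in the bracket lies between $d_{g^-}$ and $d_{g^-}+\eta_u$, where

$$\eta_u=K\sum_k\int_0^1(g_k^+-g_k^-)(t)\,I\{|t-u^{(k)}|\le S_u\}\,dt .$$

Consequently

$$|d_{g^-}^2(x,u)-d_{g^-}^2(x,v)|\le CS_u\eta_u .$$

In the coordinates of the scale $g^-$, this difference of squares is affine, with gradient of length $2d_{g^-}(u,v)$. The image of $x$ is thus confined to a slab of width $CS_u\eta_u/|u-v|$ within a ball of radius $CS_u$. The Jacobian is bounded above and below, so the union over $v$ gives a set $U_u$ with

$$P_0(U_u)\le C\eta_uS_u^dH_u,\qquad H_u=\sum_{v:\,0<|v-u|\le S_u}|u-v|^{-1}.$$

Part (ii) follows if $\Lambda_u$ has density

$$C(1+nS_u^d)S_u^dH_u\sum_kI\{|t-u^{(k)}|\le S_u\}.$$

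Finally, (12) and the Cauchy–Schwarz inequality give

$$E\Lambda_u[0,1]\le Cn\cdot n^{-(d+1)/d}\int_0^\infty t^{d-2}e^{-cnt^d}\,dt\le C/n,$$

where the integral is finite because $d\ge2$. ∎

We also use the following three published facts.

**(F1)** For any probability measure $Q$, the nondecreasing functions with values in $[0,1]$ are covered by $\exp(C/\epsilon)$ brackets of $L^1(Q)$-width $\epsilon$, with $C$ universal (van der Vaart and Wellner (1996, Theorem 2.7.5)).

**(F2)** Let $\mathcal L$ be the class of 1-Lipschitz functions on $[0,1]$ vanishing at both ends. There are sets $\mathcal L_m$, with at most $2^{2^m}$ elements, such that

$$\sup_{\phi\in\mathcal L}\sum_{m\ge0}4^m\,\mathrm{dist}_{L^2}(\phi,\mathcal L_m)^2<\infty .$$

This is the consequence of the ellipsoid theorem on which Talagrand's proof of the Leighton–Shor theorem rests (Talagrand (2014, Section 4.1)).

**(F3)** A bounded subset of $C^{1,\beta}[0,1]$ has uniform $\epsilon$-nets of size at most $\exp(C\epsilon^{-1/(1+\beta)})$ (van der Vaart and Wellner (1996, Theorem 2.7.1)).

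**Proof of Theorem 4(i) and (iii).** *Step 1: reduction to bounded residuals.* Condition on the response indicators as in Lemma 2. For the identity scale $g=0$,

$$E\{T(0)^2\}\le C\Big(n+n^2\sum_uE\bar q_u^2\Big)\le Cn .$$

It remains to bound $E\max_g|T(g)-T(0)|$. By symmetrization, at the cost of a factor of 2, we may multiply the $e_u$ by independent random signs.

Split the respondents into the groups $\mathcal A_0=\{|e_u|\le1\}$ and $\mathcal A_l=\{2^{l-1}<|e_u|\le2^l\}$, $l\ge1$. Write the symmetrized process as $\sum_l2^lT_l(g)$, where $2^lT_l$ collects the terms with donors in $\mathcal A_l$. Fix $l$, condition on $\mathcal F$, and put

$$\Lambda=n\sum_{u\in\mathcal A_l}\Lambda_u,\qquad \nu_l=\Lambda[0,1],\qquad \rho(g,\tilde g)=\sum_k\int|g_k-\tilde g_k|\,d\Lambda .$$

Apply Lemma 2 to the bracket $[g\wedge\tilde g,g\vee\tilde g]$. Given the signs, $T_l(g)-T_l(\tilde g)$ is a sum of independent bounded terms with total variance at most $C\rho(g,\tilde g)$. Its conditional mean is a linear combination of the signs, whose squared coefficients total at most

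$$n^2\sum_{u\in\mathcal A_l}\{q_u(g)-q_u(\tilde g)\}^2\le n^2\sum_{u\in\mathcal A_l}\bar q_uP_0(U_u)\le\rho(g,\tilde g).$$

The Bernstein and Hoeffding inequalities now give

$$P\big[\,|T_l(g)-T_l(\tilde g)|>C\{\sqrt{t\rho(g,\tilde g)}+t\}\ \big|\ \mathcal F\,\big]\le4e^{-t}.\tag{13}$$

If $\nu_l<1$, Lemma 2 with the single bracket $[-B,B]$ bounds $E\{\max_g|T_l(g)-T_l(0)|\mid\mathcal F\}$ by $C\nu_l$. In Steps 2 and 3 we assume that $\nu_l\ge1$.

*Step 2: chaining.* Each $g_k$ is $2B$ times a difference of two nondecreasing functions with values in $[0,1]$. Compose these with the quantile function of $\Lambda/\nu_l$, complete their graphs to curves from $(0,0)$ to $(1,1)$, and rotate by $45^\circ$. After rescaling, the curves are graphs of members of $\mathcal L$. Rotation preserves the area between two curves, which is their $L^1$ distance.

Take products of the sets in (F2), and replace each point by a nearly closest one arising from $\Psi_B$. This yields maps $\pi_m$ of $\Psi_B$ into itself, each taking at most $\exp(C2^m)$ values, such that for all $g$,

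$$\sum_{m\ge0}4^m\rho(g,\pi_mg)^2\le C\nu_l^2 .\tag{14}$$

Let $\pi_{-1}g=0$ and $N=\lceil\log_2\sqrt{\nu_l}\,\rceil$. By (14), the bound $\rho(g,0)\le C\nu_l$, and Hölder's inequality,

$$\sum_{m=0}^N\{2^m\rho(\pi_mg,\pi_{m-1}g)\}^{1/2}\le C\sqrt{\nu_l}\,(N+1)^{3/4}.\tag{15}$$

Apply (13), with $t2^m$ in place of $t$, to every pair $(\pi_mg,\pi_{m-1}g)$. For $t\ge C$, the total failure probability is at most $Ce^{-t/2}$. Integrating over $t$ gives

$$E\{\max_g|T_l(\pi_Ng)-T_l(0)|\mid\mathcal F\}\le C\{\sqrt{\nu_l}(N+1)^{3/4}+2^N\}.$$

*Step 3: the remainder.* By (F1), $\Psi_B$ is covered by $\exp(C2^N)$ brackets of $\rho$-width $C\nu_l2^{-N}$. Enlarge the bracket containing $g$ so that it also contains $\pi_Ng$. By (14), the bounds on number and width persist with larger constants.

The difference $|T_l(g)-T_l(\pi_Ng)|$ is at most $2b$ times the number of nonrespondents in the corresponding set $\bigcup_{u\in\mathcal A_l}U_u$. This count is binomial, with mean at most $C\nu_l2^{-N}$. By the exponential moment bound, its maximum over the brackets has expectation at most $C(\nu_l2^{-N}+2^N)$.

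*Step 4: summation.* For all values of $\nu_l$, we have shown that

$$E\{\max_g|T_l(g)-T_l(0)|\mid\mathcal F\}\le C\sqrt{\nu_l}\,\log^{3/4}(2+\nu_l)\le C\sqrt{\nu_l}\,(\log n)^{3/4}+C\nu_l/\sqrt n .$$

The last inequality follows by separating the cases $\nu_l\le n^2$ and $\nu_l>n^2$. Since $\Lambda_u$ depends only on covariates, the fourth moment bound gives $E\nu_l\le Cn16^{-l}$. Multiplying by $2^l$ and summing proves the first claim of (i).

In (10), the first sum is $O_p(\sqrt n)$. For Lipschitz $\mu(x)$, (11) bounds the second, uniformly in $\psi$, by a constant times the sum of the original donor distances. This is $O_p(n^{1-1/d})$, which completes (i) when $d=2$.

For (iii), (F3) provides maps with $\rho(g,\pi_mg)\le C\nu_l2^{-(1+\beta)m}$. The sum in (15) is then at most $C\sqrt{\nu_l}$, and the rest of the argument is unchanged. ∎

The lower bound adapts the multiscale construction by triangles of Leighton and Shor (1989); see Otto, Palmieri and Wagner (2025) for a version in a Brownian potential. The additional task here is to show that each triangle changes enough donors.

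**Proof of Theorem 4(ii).** *Step 1: a finite family of scales.* Only $g=g_1$ varies. Let $M$ be a multiple of 4, to be fixed in Step 3. The constants in Step 2, and $c_1,c_2$ in Step 3, do not depend on $M$. Put

$$L=\lfloor(\log_Mn)/(4d)\rfloor,\qquad s=B/(8\sqrt L).$$

At level $k=1,\dots,L$, divide $[0,1]$ into $M^k$ equal intervals $I$. Let $\phi_I$ be the nonnegative tent function with slopes $\pm s$ supported on the middle half of $I$. Let $\mathcal H_k$ consist of the functions

$$g(t)=-Bt/2+(\text{a sum of distinct tents of levels at most }k)$$

that satisfy $-B\le g'\le0$. These define scales in $\Psi_B^s$, and $|\mathcal H_k|\le4^{M^k}$.

The derivatives of the tents are orthogonal, so $\int(g'+B/2)^2\le Ls^2=B^2/64$. For $g\in\mathcal H_{k-1}$, the derivative $g'$ is constant on each interval of level $k$. Call the interval *free* if $|g'+B/2|\le B/4$ there. By Chebyshev's inequality, at least three quarters of the intervals are free. Adding tents on any set of free intervals gives a member of $\mathcal H_k$.

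*Step 2: the effect of one tent.* For $g\in\mathcal H_{k-1}$ and a free $I$, write

$$X_I(g)=T(g+\phi_I)-T(g)=\sum_u\chi_ue_u .$$

We claim that, with probability tending to one, simultaneously for all such $k,g,I$,

$$\sum_u\chi_u^2\ge cnsM^{-2k}.\tag{16}$$

On the middle quarter of $I$ we have $\epsilon\le\phi_I\le2\epsilon$, where $\epsilon=sM^{-k}/8$. The slab over that quarter contains at least $cnM^{-k}$ disjoint cubes of side $n^{-1/d}$. Rescale one of them to $[-1,1]^d$, and tile it by a fixed number of congruent cells of diameter at most $\eta=1/(8K^2)$. Call the cube *active* if its sample points are exactly the following:

- one respondent in each cell touching its boundary;
- two further respondents $u,v$ and one nonrespondent $x$, all within $\eta$ of its center, such that $x$ is strictly closer to $u$ under $g$ and strictly closer to $v$ under $g+\phi_I$.

In an active cube, on either scale, $x$ is within $1/(4K)$ of $u$ and $v$, and at least $3/(4K)$ from all other respondents. Its donor therefore changes from $u$ to $v$.

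No point outside the cube has donor $u$ on either scale. Indeed, in the transformed coordinates the segment from such a point to $u$ crosses the boundary of the image of the cube. The crossing point is at least $(1-\eta)/K$ from $u$ and at most $K\eta$ from a boundary respondent. Each active cube thus contributes at least $b^{-2}$ to $\sum\chi_u^2$.

The prescribed occupancy pattern, without the distance comparisons, has probability at least $c$. This is because it places a fixed number of points in sets of probability comparable to $1/n$, and leaves empty a set of probability at most $C/n$. Given the pattern, $x$ is within $\eta/2$ of the center with probability at least $c$. Given such an $x$, the vectors $U=\psi(u)-\psi(x)$ and $V=\psi(v)-\psi(x)$, computed under $g$, have joint density at least $c$ on $\{|U|,|V|\le\eta/(2K)\}$.

Adding $\phi_I$ multiplies the first coordinates $U_1,V_1$ by factors in $[e^\epsilon,e^{2\epsilon}]$. Suppose that

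$$U_1^2\ge|U|^2/2,\qquad V_1^2\le|V|^2/32,\qquad |U|^2<|V|^2<(1+\epsilon/2)|U|^2 .$$

For small $\epsilon$, the new squared lengths are at least $(1+\epsilon)|U|^2$ and at most $(1+\epsilon/4)|V|^2$, respectively, so their order is reversed. In polar coordinates this event has probability at least $c\epsilon$, because $d\ge2$.

The expected number of active cubes is therefore at least $cnsM^{-2k}\ge csn^{3/4}$. Changing one pair $(x_i,a_i)$ changes that number by at most 2. By the bounded differences inequality (McDiarmid (1989)), it falls below half its mean with probability at most $\exp(-cs^2\sqrt n)$. There are at most $\exp(Cn^{1/8})$ triples $(k,g,I)$, and (16) follows.

*Step 3: accumulating the gains.* With probability tending to one, every point of $[0,1]^d$ is within $C(\log n/n)^{1/d}$ of a respondent. By (11), all donor distances are then $o(M^{-L})$. On this event, $\phi_I$ affects only recipients and donors with first coordinate in $I$, and the effects of tents at one level add.

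Condition on covariates and response indicators for which this event and (16) hold. For fixed $g$, the $X_I(g)$ are independent and centered. The moment assumptions give $EX_I^4\le C(EX_I^2)^2$, so that $EX_I^+\ge c(EX_I^2)^{1/2}$. By (16) and the Paley–Zygmund inequality,

$$P\{X_I(g)\ge c\sqrt{ns}\,M^{-k}\}\ge c .$$

Except with probability $\exp(-c_1M^k)$, at least $c_2M^k$ free intervals satisfy this inequality. Adding their tents increases $T$ by at least $c\sqrt{ns}$.

Choose $M\ge2(\log4)/c_1$. A union bound shows that such an increase is available for every $g\in\mathcal H_{k-1}$ and every $L/2<k\le L$, except with probability at most

$$\sum_{k>L/2}4^{M^{k-1}}e^{-c_1M^k}\le\sum_{k>L/2}e^{-c_1M^k/2}\to0 .$$

Start from $g(t)=-Bt/2$ and make these increases in turn. The range of $T$ over $\Psi_B^s$ is then at least $cL\sqrt{ns}$, which is of order $n\gamma_n$.

*Step 4: the full estimator.* By (10), the range of $n\hat\mu_\psi$ is the range $W(e)$ of $T(\psi)$ plus a function of $\psi$ determined by the covariates and response indicators. Given these variables, let $\tilde e$ be an independent copy of the residuals. Step 3 applies to $e-\tilde e$, and the added function cancels in the difference. Hence $W(e)+W(\tilde e)\ge cn\gamma_n$ with probability tending to one. The two ranges are conditionally i.i.d., so the square of the conditional probability of $\{W(e)<cn\gamma_n/2\}$ tends to zero in probability. This proves (ii). ∎

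## 6. Discussion

For one covariate, Theorem 1(ii) justifies a good deal of ordinary practice. For instance, a Box–Cox power of a positive covariate bounded away from zero may be selected from a bounded range of exponents, by any rule, without affecting first-order inference for the mean. Concavity and a bound on the ratio of slopes do not give this protection, since they allow many small kinks. Theorems 2 and 3 provide the corrections. With a second covariate, a bound on the second derivative no longer preserves even the root-$n$ rate.

These are worst-case results over rules for choosing the scale, and a particular fitting method need not attain them. They are also asymptotic; we have not examined their accuracy in finite samples. We have not identified a limiting constant in Theorem 4, which would be a first step toward an exact simultaneous interval for two covariates. For $d\ge3$, the upper bound covers only $T(\psi)$, since the matching bias in (10) can be larger.
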